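\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Sbar}{\overline{\mathcal{S}}}
\newcommand{\pb}{\overline{p}}
\newcommand{\xb}{\overline{x}}
\newcommand{\yb}{\overline{y}}
\newcommand{\gb}{\overline{\gamma}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\leqQ}{\preceq_{\Q}}
\newcommand{\below}{\trianglelefteq}
\newcommand{\Inf}{\mathrm{Inf}_{\Q}}
\newcommand{\tp}{t^{\mathrm{partial}}}
\newcommand{\tf}{t^{\mathrm{full}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}

\title{A short proof of finiteness and correctness of the dual simplex-type algorithm for the smallest enclosing ball of balls}
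\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cavaleiro and Alizadeh proposed a dual simplex-type algorithm for the infimum of finitely many points with respect to the second-order cone, a problem that includes the smallest enclosing ball of balls. We derive its finiteness and correctness from one elementary comparison of distances, with no duality theory and no nondegeneracy assumption. The proof also covers two situations that the original analysis omits: the search curve can be bounded, and the working set can become empty.
\end{abstract}

\section{Introduction}

Write the points of $\RR^n$ as $x=(x_0;\xb)$, and call $x_0$ the \emph{height} of $x$. The second-order cone $\Q=\{x:\norm{\xb}\le x_0\}$ defines the order $x\leqQ p\iff p-x\in\Q$. For a set $\Pp\subset\RR^n$ of $m\ge1$ points, the \emph{infimum of $\Pp$ with respect to $\Q$} is the problem
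\begin{equation}\label{primal}
\Inf(\Pp):=\max\{x_0:\ x\leqQ p\ \text{ for all } p\in\Pp\}.\tag{P}
\end{equation}
It asks for the highest translate of $\Q$ that contains $\Pp$.

Cavaleiro and Alizadeh \cite{CA} solve (\ref{primal}) by a dual method whose pivots follow curves. It is related to the method of Goldfarb and Idnani \cite{GI} for quadratic programs and to that of Dearing and Zeck \cite{DZ} for enclosing points. Their main theorem \cite[\S4.4]{CA} says that it reaches the solution in finitely many iterations. The argument starts from strong conic duality and the Karush--Kuhn--Tucker conditions. It turns these into a convex hull criterion by constructing dual solutions, then states an equivalence between two notions of basis, and then treats each kind of step in a separate theorem.

In this paper we prove the theorem from two lemmas. Lemma~\ref{lem:compare} compares the heights of two points by means of one inner product, and replaces all of the duality theory. Lemma~\ref{lem:search} treats partial and full steps together, as the first zero of finitely many continuous functions. For this we replace the radicand in the formula for the curve by its positive part. The modified curve escapes to infinity, so a first zero exists, and Lemma~\ref{lem:compare} shows that the modification has no effect before that zero. The shape of the curve never has to be determined. We retain the invariant of \cite{CA,GI} and the usual conclusion that no basis can recur.

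One point about the statement needs care. The formulas of \cite{CA} presuppose a nonempty working set, but the set can become empty, as an example at the end shows. We therefore apply the geometric definition of the curve in \cite{CA} to the empty set too. This changes no run on which the printed pseudo-code is defined. Our comments concern the December 2018 preprint; we have not compared them with the later accounts \cite{thesis,CA21}.

Section~\ref{sec:geometric} recalls the geometric applications and related work. Section~\ref{sec:prelims} contains the comparison lemma. Section~\ref{sec:algorithm} states the algorithm and proves the theorem. The proofs use no result from the references.

\section{Equivalent geometric problems}\label{sec:geometric}

\noindent\textbf{The smallest enclosing ball problem.} A ball $B(c,r)$ contains $B(c_i,r_i)$ exactly when $(-r;c)\leqQ(-r_i;c_i)$. Thus (\ref{primal}), with $\Pp=\{(-r_i;c_i)\}$, finds the smallest ball that encloses given balls. Fischer and G\"artner \cite{FG} study the combinatorial structure of this problem, including the convex hull criterion for optimality. Dearing and Cawood \cite{DC} give primal and dual algorithms that also search along conics. They work from the Karush--Kuhn--Tucker conditions, assume that no input ball contains another, and distinguish rays, hyperbolas, ellipses and parabolas.

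\smallskip
\noindent\textbf{Intersecting and enclosed balls.} With $\Pp=\{(r_i;c_i)\}$, problem (\ref{primal}) gives the smallest ball that meets all the given balls or, if they have a common point, the largest ball in their intersection \cite[\S2]{CA}. We make no assumption on $\Pp$, so these problems are covered as well.

\section{Preliminaries}\label{sec:prelims}

We use the following notation.
\begin{center}
\begin{tabular}{l|p{10.5cm}}
$f_p(x)$ & $\norm{\pb-\xb}+x_0-p_0$, so that $x\leqQ p$ means $f_p(x)\le0$\\
$\Sbar$ & the family $(\pb)_{p\in\Ss}$, for $\Ss\subseteq\Pp$\\
$y\below x$ & either $y=x$ or $y_0<x_0$; this relation is transitive
\end{tabular}
\end{center}
A point $p$ is \emph{active} at $x$ if $f_p(x)=0$, and \emph{violated} at $x$ if $f_p(x)>0$.

\subsection{An optimality condition}

The next proof is the classical half-space argument for enclosing balls (see e.g.\ \cite{FG}). What matters here is that it does not require the constraints to be active, or even satisfied, at $x$.

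\begin{lemma}\label{lem:compare}
If $\xb\in\conv\Sbar$ and $f_p(y)\le f_p(x)$ for all $p\in\Ss$, then $y\below x$.
\end{lemma}

\begin{proof}
A convex combination of the numbers $\langle\pb-\xb,\xb-\yb\rangle$, $p\in\Ss$, is zero, so one of them is nonnegative. For that $p$ we have $\norm{\pb-\yb}^2\ge\norm{\pb-\xb}^2+\norm{\xb-\yb}^2$. Hence
\[
x_0-y_0\ \ge\ \norm{\pb-\yb}-\norm{\pb-\xb}\ \ge\ 0,
\]
and the last inequality is strict unless $\xb=\yb$.
\end{proof}

\subsection{Support sets and S-pairs}

Both of the following notions come from \cite{CA}.

\begin{definition}
A set $\Ss\subseteq\Pp$ is an \emph{optimal support set} if $\Inf(\Ss)=\Inf(\Pp)$ and no proper subset of $\Ss$ has this value.

A pair $(\Ss,x)$ with $\Ss\subseteq\Pp$ is a \emph{dual feasible S-pair}, or briefly an \emph{S-pair}, if $\Sbar$ is affinely independent, every $p\in\Ss$ is active at $x$, and $\xb$ is a convex combination of $\Sbar$ with all coefficients positive.
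\end{definition}

For example, $(\{p\},p)$ is an S-pair for each $p\in\Pp$.

\section{Algorithm description}\label{sec:algorithm}

A major iteration starts from an S-pair $(\Ss,x)$ and a violated point $p^*$. It lowers $x$, discarding points of the working set $\Ss$ as needed, until $p^*$ is active. Sections~\ref{subsec:curve}--\ref{subsec:pseudo} restate the algorithm of \cite{CA} without matrices. Arithmetic is exact throughout.

\subsection{The curve}\label{subsec:curve}

Let $\Sbar$ together with $\pb^*$ be affinely independent. The \emph{curve} consists of the points $y$ at which all of $\Ss$ is active and for which
\begin{equation}\label{eq:alpha}
\yb=\sum_{p\in\Ss}\alpha_p\pb+\alpha^*\pb^*,\qquad \sum_{p\in\Ss}\alpha_p+\alpha^*=1,\qquad \alpha^*\ge0 .
\end{equation}
If $\Ss=\emptyset$, it is the vertical line $\gamma(t)=(t;\pb^*)$.

Suppose $\Ss\ne\emptyset$. For each $t$ there is exactly one point $c(t)\in\aff\Sbar$, the radical center, for which
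\begin{equation}\label{eq:q}
q(t):=(p_0-t)^2-\norm{\pb-c(t)}^2
\end{equation}
is the same for all $p\in\Ss$. Indeed, fix $p'\in\Ss$. The requirement prescribes the products $\langle\pb-\pb',c(t)\rangle$, $p\ne p'$, as affine functions of $t$, and the vectors $\pb-\pb'$ form a basis of the direction space of $\aff\Sbar$. In particular $c$ and $q$ are continuous.

Let $z\neq0$ be $\pb^*$ minus its orthogonal projection on $\aff\Sbar$. The points (\ref{eq:alpha}) are those of the form $\yb=a+\alpha^*z$ with $a\in\aff\Sbar$ and $\alpha^*\ge0$, and they satisfy
\begin{equation}\label{eq:pyth}
\norm{\pb-\yb}^2=\norm{\pb-a}^2+(\alpha^*)^2\norm{z}^2\qquad(p\in\Ss).
\end{equation}
So, for $t\le\min_{p\in\Ss}p_0$, all of $\Ss$ is active at $(t;\yb)$ if and only if $a=c(t)$ and $(\alpha^*)^2\norm z^2=q(t)$. The curve therefore consists of the points
\begin{equation}\label{eq:curve}
\gamma(t)=\Bigl(t;\ c(t)+\sqrt{q(t)}\,\frac{z}{\norm z}\Bigr),\qquad t\le\min_{p\in\Ss}p_0,\quad q(t)\ge0 .
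\end{equation}
Here $\gb$ is the function $\Gamma^+$ of \cite{CA}. We write $\alpha_p(t)$ and $\alpha^*(t)$ for the coefficients of $\gb(t)$ in (\ref{eq:alpha}).

\subsection{The curve search}

From a point $x$ of the curve, the search computes the heights of the \emph{partial step} and the \emph{full step}:
\begin{align*}
\tp&=\max\{t\le x_0:\ \gamma(t)\text{ is defined and }\alpha_p(t)=0\text{ for some }p\in\Ss\},\\
\tf&=\max\{t\le x_0:\ \gamma(t)\text{ is defined and }f_{p^*}(\gamma(t))=0\}.
\end{align*}
Both sets are closed, and $\max\emptyset=-\infty$. These are the values that Algorithms~1 and~2 of \cite{CA} obtain by squaring the equations, solving the resulting quadratics and discarding extraneous roots.

\subsection{Pseudo-code}\label{subsec:pseudo}

The following is Algorithm~4 of \cite{CA}. Its input is $\Pp$ and any S-pair $(\Ss,x)$. All choices, including ties, may be resolved arbitrarily.

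\begin{enumerate}[\bf Step 1.]
\item \emph{Optimality check.} If no point of $\Pp$ is violated at $x$, return $(\Ss,x)$. Otherwise choose a violated point $p^*$.

\item \emph{One-point solution.} If $p^*\leqQ p$ for all $p\in\Ss$, set $(\Ss,x)\gets(\{p^*\},p^*)$ and go to Step~1.

\item \emph{Two-point solution (optional).} If $\Ss=\{p\}$, let $d=\norm{\pb^*-\pb}$ and $r=(d+p_0-p_0^*)/2$. Set $x\gets\bigl(p_0-r;\ \pb+\frac rd(\pb^*-\pb)\bigr)$ and $\Ss\gets\{p,p^*\}$, and go to Step~1.

\item \emph{Affine dependence.} If $\pb^*\in\aff\Sbar$, write $\xb=\sum\rho_p\pb$ and $\pb^*=\sum\beta_p\pb$ as affine combinations of $\Sbar$. Among the $p\in\Ss$ with $\beta_p>0$, delete one that minimizes $\rho_p/\beta_p$.

\item \emph{Curve search.} Let $\tau=\max(\tp,\tf)$ and set $x\gets\gamma(\tau)$. If $\tp\ge\tf$, delete from $\Ss$ one $p$ with $\alpha_p(\tau)=0$ and repeat Step~5 (a partial step). Otherwise add $p^*$ to $\Ss$ and go to Step~1 (a full step).
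\end{enumerate}

\subsection{Finiteness and correctness of the algorithm}

The invariant of Step~5 is the one that \cite{CA} adapts from \cite{GI}.

\begin{definition}
We call $(x,\Ss,p^*)$ a \emph{V-triple} if
\begin{enumerate}[(a)]
\item $\Sbar$ together with $\pb^*$ is affinely independent;
\item $f_{p^*}(x)\ge0$;
\item every $p\in\Ss$ is active at $x$;
\item $\xb\in\conv(\Sbar\cup\{\pb^*\})$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:search}
If a curve search starts from a V-triple $(x,\Ss,p^*)$, then $\tau$ is finite, $\gamma(\tau)\below x$, and $(\gamma(\tau),\Ss,p^*)$ is a V-triple.
\end{lemma}

\begin{proof}
By (c) and (d), $x$ lies on the curve. Thus $x=\gamma(x_0)$, and $\gamma(t)\below x$ whenever $t\le x_0$. If $\Ss=\emptyset$, then $f_{p^*}(\gamma(t))=t-p_0^*$, so (b) gives $\tau=p_0^*$ and $\gamma(\tau)=p^*$, as required.

Let $\Ss\ne\emptyset$. Extend $\gamma$ and its coefficients continuously to all $t\le x_0$ by writing $\max(q(t),0)$ under the root in (\ref{eq:curve}). By (\ref{eq:q}) and (\ref{eq:pyth}),
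\begin{equation}\label{eq:outside}
\norm{\pb-\gb(t)}\ge p_0-t,\quad\text{that is,}\quad f_p(\gamma(t))\ge0\qquad(p\in\Ss,\ t\le x_0).
\end{equation}
Consider the continuous functions
\[
\alpha_p(t)\quad(p\in\Ss)\qquad\text{and}\qquad f_{p^*}(\gamma(t)).
\]
They are nonnegative at $x_0$, by (d) and (b). As $t\to-\infty$, (\ref{eq:outside}) forces $\gb(t)$ out of the bounded set $\conv(\Sbar\cup\{\pb^*\})$. Since $\alpha^*(t)\ge0$, some $\alpha_p(t)$ becomes negative. Hence there is a largest $t_1\le x_0$ at which one of the functions vanishes, and all of them are nonnegative on $[t_1,x_0]$.

Suppose that $q(t)<0$ for some $t$ in this interval. Then $t<x_0$ and $\alpha^*(t)=0$, so $\gb(t)\in\conv\Sbar$. Also $f_p(x)=0\le f_p(\gamma(t))$ for $p\in\Ss$. Lemma~\ref{lem:compare} gives $x\below\gamma(t)$, which contradicts $t<x_0$.

So the extension agrees with the true curve on $[t_1,x_0]$. Therefore $\tau=t_1$, and (c) holds at $\gamma(\tau)$. The nonnegativity of the functions at $\tau$ gives (b) and (d), and (a) is unchanged.
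\end{proof}

\begin{theorem}\label{thm:main}
For every finite $\Pp\subset\RR^n$ and every initial S-pair, the algorithm stops after finitely many steps. It returns the unique solution of $\Inf(\Pp)$ and an optimal support set.
\end{theorem}

\begin{proof}
We first show that a major iteration turns an S-pair $(\Ss,x)$ with a violated point $p^*$ into an S-pair $(\Ss',x')$ with $x_0'<x_0$.

If it ends in Step~2, then $p^*\below x$ by Lemma~\ref{lem:compare}, and $p^*\neq x$ because $p^*$ is violated. If it ends in Step~3, then $x=p$. The violation of $p^*$ says that $r>0$, and the failure of the test in Step~2 says that $r<d$. So $x_0'<x_0$, and $\xb'$ lies strictly between $\pb$ and $\pb^*$, at distances $r=p_0-x_0'$ and $d-r=p_0^*-x_0'$ from them. In both cases we obtain a lower S-pair.

Otherwise Step~5 is entered with a V-triple. This is immediate if $\pb^*\notin\aff\Sbar$. If Step~4 applies, then some $\beta_p$ is positive, as $\sum\beta_p=1$. With $\theta$ the minimum ratio,
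\[
\xb=\theta\,\pb^*+\sum_{p\in\Ss}(\rho_p-\theta\beta_p)\,\pb
\]
is a convex combination in which the deleted point has coefficient zero. This gives (d). Since $\beta_p\ne0$ for that point, $\pb^*$ is outside the affine hull of the remaining ones, which gives (a). Conditions (b) and (c) are inherited.

Lemma~\ref{lem:search} now applies to each search in turn, since deleting a point with coefficient zero preserves a V-triple. Every partial step shrinks the working set, and none is possible once that set is empty. So a full step occurs, at a point $x'\below x$, and gives $\Ss'=\mathcal T\cup\{p^*\}$ with $\mathcal T\subseteq\Ss$. The point $p^*$ is active at $x'$ and violated at $x$, so $x_0'<x_0$. The coefficients of $\xb'$ on $\overline{\mathcal T}$ are positive because $\tf>\tp$. The coefficient on $\pb^*$ is positive too: otherwise $\xb'\in\conv\overline{\mathcal T}$, and as $\mathcal T$ is active at both points, Lemma~\ref{lem:compare} would give $x\below x'$. Together with (a) and (c), this shows that $(\Ss',x')$ is an S-pair.

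\smallskip
By Lemma~\ref{lem:compare}, the point $x$ of an S-pair $(\Ss,x)$ is the unique solution of $\Inf(\Ss)$. In particular $\Ss$ determines $x$. Since the height decreases strictly, no set $\Ss$ occurs twice at Step~1, and the algorithm stops. The final $x$ satisfies all the constraints of $\Pp\supseteq\Ss$, so it is the unique solution of $\Inf(\Pp)$.

Finally, let $\mathcal T$ be a nonempty proper subset of the final $\Ss$. Then $\xb\notin\aff\overline{\mathcal T}$, so projecting $\xb$ orthogonally on $\aff\overline{\mathcal T}$ brings it strictly closer to every point of $\overline{\mathcal T}$. The height can then be raised, and $\Inf(\mathcal T)>x_0$. As $\Inf(\emptyset)=+\infty$, the set $\Ss$ is an optimal support set.
\end{proof}

\subsubsection*{Observations on degenerate cases}

The following examples are not needed for the proof. They show that the two extra situations covered by Lemma~\ref{lem:search} do occur. Both start from the S-pair given by
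\[
\Ss=\{p_1,p_2,p_3\}=\{(0;-12,0),\ (0;12,0),\ (-12;0,6)\},\qquad x=(-13;0,5),
\]
in which $\xb$ has coefficients $\frac1{12},\frac1{12},\frac56$.

\smallskip
\noindent\textbf{The curve can be bounded.} Append a zero coordinate to these points, and take a violated $p^*$ whose last coordinate is nonzero. Then $c(t)=(0,-2t-21,0)$ and $q(t)=-3(t+13)(t+15)$. The curve is half of an ellipse and exists only for $-15\le t\le-13$. In \cite[\S4.1]{CA} it is taken to be a hyperbola, possibly degenerate, that continues to all lower heights. Thus it does need to be proved that the search stops while still on the curve.

\smallskip
\noindent\textbf{The working set can become empty.} In $\RR^3$ again, take $p^*=(-26;3,20)$. The test in Step~2 fails, because $\norm{\pb_3-\pb^*}=\sqrt{205}>14$. Step~4 finds $\beta=(-\frac{31}{24},-\frac{25}{24},\frac{10}3)$ and deletes $p_3$. A full step is impossible above height $p_0^*=-26$. The first search follows $\gb(t)=(0,h)$ with $h=\sqrt{t^2-144}$, where
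\[
\alpha_{p_1}=\tfrac12\bigl(1-\tfrac{3h}{80}\bigr),\qquad \alpha_{p_2}=\tfrac12\bigl(1-\tfrac{h}{16}\bigr).
\]
It deletes $p_2$ at $(-20;0,16)$. The second search moves along the segment from $\pb_1$ to $\pb^*$ and deletes $p_1$ at $(-25;3,20)$.

Now $\Ss=\emptyset$, although Step~2 was introduced in \cite[\S4.2]{CA} to prevent this, and the formulas given there no longer apply. The vertical line of Section~\ref{subsec:curve} supplies the missing instruction: continue from the S-pair $(\{p^*\},p^*)$.

\end{document}
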